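# Residual bounds and quasi-optimality for the matrix sign function, with application to limited memory preconditioners

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Limited memory preconditioners for a symmetric indefinite matrix $A$ have an interlacing property when their vectors are first projected with $\operatorname{sign}(A)$, a step usually considered too expensive. We study its cost in exact arithmetic, through the approximation of $\operatorname{sign}(A)b$ obtained by interpolation at the harmonic Ritz values. There are three main results.

First, for every nonsingular symmetric $A$, the error after $t$ Lanczos steps is at most twice the MINRES residual norm for $Ax=b$. An explicit correction removes the factor two. Without further information on $A$, no smaller bound can be guaranteed from the same products.

Second, at every step the error of the uncorrected approximation is at most $8\kappa\sqrt t$ times that of the best vector in the Krylov subspace, where $\kappa$ is the condition number of $A$.

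Third, no method based on the same $t$ products can avoid the factor $\sqrt t$, even for $\kappa\le5$. The standard Lanczos approximation can lose a factor exponential in $t$.

As an application, any number of Ritz vectors can be projected within one Lanczos run. Once their residuals are small enough, the resulting preconditioner has the interlacing property up to an explicit relative perturbation.

KEY WORDS: harmonic Ritz values; limited memory preconditioners; matrix sign function; MINRES; quasi-optimality; symmetric indefinite matrices

## 1. INTRODUCTION

Many computations with a symmetric indefinite matrix $A$ require splitting a vector along the positive and negative invariant subspaces, or equivalently applying $\operatorname{sign}(A)$ [1]. Limited memory preconditioners (LMP) are one example. For positive definite matrices, an LMP built on any $k$ independent vectors places $k$ eigenvalues at 1, and the others interlace those of $A$ [2]. Gratton, Mercier, Tardieu and Vasseur [3] showed that interlacing fails for indefinite matrices, and that it is restored by projecting the vectors with the sign function. Because of its cost, they omitted this projection in their large computations. Their vectors, however, come from a Krylov subspace that has already been built to solve a linear system. This raises the question of how much that subspace reveals about the sign function.

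When the matrix is definite, Krylov approximations of several matrix functions are known to be nearly optimal on each individual problem. Amsel, Chen, Greenbaum, Musco and Musco [4] proved a result of this type for rational functions with no poles in the spectral interval. Schweitzer [5] proved one for Stieltjes functions. Neither covers a jump inside the spectral interval.

When the matrix is indefinite, less is known. For the inverse, Chen and Meurant [6] showed that the best of the first $t$ Galerkin residuals is within a factor $\sqrt{t+1}$ of the minimal residual. For the sign function, van den Eshof, Frommer, Lippert, Schilling and van der Vorst [7] bounded the error of a Lanczos method applied to $A^2$ by the conjugate gradient residual for $A^2x=b$. Squaring loses the benefit of an asymmetric spectrum, which is typical of saddle-point problems. For the Lanczos method applied to $A$ itself, the same authors proposed interpolation at the harmonic Ritz values in order to smooth the convergence. This approximation and a related one were studied further in [8], with numerical evidence of nearly optimal behaviour. Contour integral bounds for step functions, which use information on the spectrum, are given in [9]. Worst-case lower bounds for matrix functions are given in [10]. We know of no earlier computable approximation of $\operatorname{sign}(A)b$ that is proved to be nearly optimal in the Krylov subspace for every $A$ and $b$.

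We prove that the harmonic Ritz approximation has this property, and we identify the MINRES residual as the exact uncertainty in $\operatorname{sign}(A)b$ left by the Lanczos process. Our starting point is an integral formula for the interpolation error. It is the polynomial case of a device from the theory of extremal entire functions, used by Graham and Vaaler [11] and by Holt and Vaaler [12], and based on Schoenberg's frequency functions [13]. The results follow from combining it with the orthogonality of the minimal residual.

Section 2 recalls the required facts on LMPs and harmonic Ritz values. Section 3 contains the residual bound and its optimality (Theorems 2 and 3), the quasi-optimality theorem (Theorem 4), and the lower bounds (Theorems 5 and 6). Section 4 treats the projected Ritz-LMP, and Section 5 concludes.

## 2. LIMITED MEMORY PRECONDITIONERS AND HARMONIC RITZ VALUES

### 2.1. *Notation*

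Arithmetic is exact throughout. The matrix $A\in\mathbb R^{N\times N}$ is symmetric and nonsingular, with spectrum $\Lambda(A)$. We set
$$\Gamma=\|A\|_2,\qquad \kappa=\|A\|_2\|A^{-1}\|_2,\qquad P_\pm=\tfrac12\,(I_N\pm\operatorname{sign}(A)).$$
The range of a matrix $S$ is $\mathcal R(S)$, and $\mathcal P_t$ is the space of real polynomials of degree at most $t$.

Given $b\ne0$, let $\mathcal K_t=\mathcal K_t(A,b)=\{p(A)b:p\in\mathcal P_{t-1}\}$. The error of best approximation is
$$E_t=E_t(A,b)=\min_{y\in\mathcal K_t}\|\operatorname{sign}(A)b-y\|_2 .$$
The spectral measure $\mu$ of $(A,b)$ and its inner product are defined by
$$\langle f,g\rangle=\int fg\,d\mu=b^Tf(A)g(A)b,\qquad \|f\|_\mu=\|f(A)b\|_2 .$$
The letter $\lambda$ denotes both the real variable and the identity function.

We assume that $\dim\mathcal K_t=t$. Once the Krylov subspace becomes invariant, the approximations below are exact and are kept unchanged. With $t$ products by $A$, the Lanczos process gives
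$$AV_t=V_tT_t+\beta_tv_{t+1}e_t^T,\qquad v_1=b/\|b\|_2,$$
where the columns of $V_t$ form an orthonormal basis of $\mathcal K_t$.

### 2.2. *Limited memory preconditioners with projected vectors*

**Definition 1.** Let $S\in\mathbb R^{N\times k}$ be such that $S^TAS$ is nonsingular, and let $Q=S(S^TAS)^{-1}S^T$. The LMP associated with $S$ is
$$H=(I_N-QA)(I_N-AQ)+Q.$$

The next statement collects Theorem 2 of [3], the characterization given in its proof, and Theorem 5 of [3].

**Theorem 1.** Let the columns of $Z$ form an orthonormal basis of $\mathcal R(S)^\perp$.

(a) The eigenvalues of $AH$ are 1, repeated $k$ times, and the reciprocals $\nu_1,\dots,\nu_{N-k}$ of the eigenvalues of $Z^TA^{-1}Z$.

(b) Let $S=[S_+,S_-]$, where $S_\pm$ has $k_\pm$ independent columns in $\mathcal R(P_\pm)$. List the positive and the negative eigenvalues of $A$ in nondecreasing order as $\lambda_j^+$ and $\lambda_j^-$, and list the $\nu_j$ in the same way. Then $\lambda_j^\pm\le\nu_j^\pm\le\lambda^\pm_{j+k_\pm}$. In particular, $|\nu_j|\le\Gamma$.

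### 2.3. *Harmonic Ritz values*

The MINRES residual [14] for $Ax=b$, with zero initial guess, is $r_t=\pi_t(A)b$. Here $\pi_t$ minimizes $\|\pi\|_\mu$ over $\pi\in\mathcal P_t$ with $\pi(0)=1$. It satisfies
$$\langle\lambda\pi_t,g\rangle=0\qquad\text{for all }g\in\mathcal P_{t-1}.\tag{1}$$
The roots of $\pi_t$ are the harmonic Ritz values [15]. The following facts are classical. We include a proof that also covers the steps at which MINRES stagnates.

**Lemma 1.** There are distinct real numbers $\xi_1<\dots<\xi_t$, one of which may be zero, such that $\pi_t(\lambda)=\prod_j(1-\xi_j\lambda)$ and
$$\xi_1\|\lambda g\|_\mu^2\le\langle g,\lambda g\rangle\le\xi_t\|\lambda g\|_\mu^2\qquad\text{for all }g\in\mathcal P_{t-1}.\tag{2}$$
If $r_t\neq0$, at most one root of $\pi_t$ lies outside $[-\Gamma,\Gamma]$.

*Proof.* Define $D$ on $\mathcal P_{t-1}$ by $Dg=(g-g(0)\pi_t)/\lambda$. By (1),
$$\langle\lambda Dg,\lambda p\rangle=\langle g,\lambda p\rangle\qquad\text{for all }g,p\in\mathcal P_{t-1}.$$
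Thus $D$ is self-adjoint for the inner product $\langle\lambda\,\cdot,\lambda\,\cdot\rangle$, and (2) holds with its extreme eigenvalues.

The equation $Dg=\xi g$ reads $(1-\xi\lambda)g=g(0)\pi_t$. Hence every eigenvalue is simple, and every nonzero eigenvalue is the reciprocal of a root of $\pi_t$. A zero eigenvalue forces $\deg\pi_t\le t-1$. This gives the factorization.

Suppose that two roots $\theta,\theta'$ lie outside $[-\Gamma,\Gamma]$, and take $g=\lambda\pi_t/((\lambda-\theta)(\lambda-\theta'))$ in (1). The integrand does not change sign on $\Lambda(A)$, so $r_t=0$. □

## 3. APPROXIMATION OF THE SIGN FUNCTION OF A SYMMETRIC INDEFINITE MATRIX

### 3.1. *Definition*

**Definition 2.** Let $\theta_1,\dots,\theta_m$ be the roots of $\pi_t$, where $m\in\{t-1,t\}$. Let $q_t\in\mathcal P_{m-1}$ interpolate the sign function at these roots, with $q_t=0$ if $m=0$. The harmonic approximation of $\operatorname{sign}(A)b$ and its corrected form are
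$$y_t=q_t(A)b\in\mathcal K_t,\qquad \hat y_t=y_t-q_t(0)\,r_t\in\mathcal K_{t+1}.$$

Both vectors are determined by $t$ Lanczos steps. If $T_t$ is nonsingular, then
$$y_t=\|b\|_2\,V_t\operatorname{sign}\!\big(T_t+\beta_t^2T_t^{-1}e_te_t^T\big)e_1,$$
which is the approximation proposed in [7].

### 3.2. *Bound of the error by the residual*

For $m\ge1$, let $U_1,\dots,U_m$ be independent exponential random variables of mean one. Let $\varrho$ be the density of
$$X=U_1/\theta_1+\dots+U_m/\theta_m .$$
The next lemma is the form of the construction in [11–13] that we need.

**Lemma 2.** If $m\ge1$, then for all real $\lambda\neq0$,
$$\operatorname{sign}(\lambda)-q_t(\lambda)=\pi_t(\lambda)h(\lambda),\qquad h(\lambda)=2\operatorname{sign}(\lambda)\int_{\{s:\lambda s<0\}}e^{\lambda s}\varrho(s)\,ds.\tag{3}$$

*Proof.* Write the partial fraction expansion
$$\frac1{\pi_t(z)}=\sum_{j=1}^m\frac{c_j}{1-z/\theta_j},\qquad c_j\neq0 .$$
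For imaginary $z$, the left side equals $\mathbb E\,e^{zX}$, and $(1-z/\theta_j)^{-1}=\mathbb E\,e^{zU_j/\theta_j}$. Uniqueness of the Fourier transform gives, almost everywhere,
$$\varrho(s)=\sum_{j:\ \theta_js>0}c_j|\theta_j|e^{-\theta_js}.\tag{4}$$

The polynomials $\ell_j=c_j\pi_t/(1-\lambda/\theta_j)$ sum to one, and $\ell_j(\theta_i)=0$ for $i\ne j$. They are therefore the Lagrange polynomials, and $q_t=\sum_j\operatorname{sign}(\theta_j)\ell_j$. For $\lambda>0$, we obtain from (4)
$$1-q_t(\lambda)=2\pi_t(\lambda)\sum_{\theta_j<0}\frac{c_j}{1-\lambda/\theta_j}=2\pi_t(\lambda)\int_{-\infty}^0e^{\lambda s}\varrho(s)\,ds .$$
The case $\lambda<0$ is symmetric. □

**Theorem 2.** For every nonsingular symmetric $A$, every $b$ and every $t$,
$$\|\operatorname{sign}(A)b-y_t\|_2\le2\|r_t\|_2,\qquad\|\operatorname{sign}(A)b-\hat y_t\|_2\le\|r_t\|_2 .$$
The same inequalities hold for the components along each eigenvector of $A$.

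*Proof.* If $m=0$, then $y_t=\hat y_t=0$ and $r_t=b$, and the claim is clear.

Otherwise let $p=\mathbb P(X<0)$. By (3), $0\le h\le2p$ on $(0,\infty)$ and $2p-2\le h\le0$ on $(-\infty,0)$. In particular, $|h|\le2$. Letting $\lambda\downarrow0$ in (3) gives $q_t(0)=1-2p$, so $|h+q_t(0)|\le1$. The two error vectors are $h(A)r_t$ and $(h(A)+q_t(0)I_N)r_t$, which proves the theorem. □

The bound is computable and needs no estimate of the spectral gap. The conjugate gradient residual for $A^2x=b$ at step $j$ has the form $\pi(A)b$ with $\pi\in\mathcal P_{2j}$ and $\pi(0)=1$. Hence the bound for $\hat y_{2j}$ never exceeds the bound of [7] at step $j$.

### 3.3. *Optimality of the residual bound*

We now prove a converse, in the setting that Traub and Woźniakowski [16] used for linear systems. For a subspace $\mathscr S$, let $\mathcal A(\mathscr S)$ be the set of nonsingular symmetric matrices that coincide with $A$ on $\mathscr S$. Products with vectors of $\mathscr S$ cannot distinguish these matrices from $A$.

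**Theorem 3.** For every subspace $\mathscr S$ and every $y\in\mathbb R^N$,
$$\sup_{\tilde A\in\mathcal A(\mathscr S)}\|\operatorname{sign}(\tilde A)b-y\|_2\ge\min_{x\in\mathscr S}\|b-Ax\|_2.\tag{5}$$
For the Krylov subspace,
$$\min_{y\in\mathbb R^N}\ \sup_{\tilde A\in\mathcal A(\mathcal K_t)}\|\operatorname{sign}(\tilde A)b-y\|_2=\|r_t\|_2,\tag{6}$$
and the minimum is attained at $\hat y_t$.

*Proof.* Let $r$ be the orthogonal projection of $b$ onto $(A\mathscr S)^\perp$. Its norm is the right side of (5), and we may assume $r\ne0$. The matrix
$$B_s=A^{-1}+s\,rr^T$$
is nonsingular for all real $s$ except at most one. For $x\in\mathscr S$ we have $B_sAx=x$. Hence $B_s^{-1}\in\mathcal A(\mathscr S)$, and this matrix has the same sign function as $B_s$.

As $s\to\pm\infty$, $B_s/|s|$ tends to $\pm rr^T$. Thus $B_s$ has a unit eigenvector that tends to $r/\|r\|_2$, with an eigenvalue of the sign of $s$. Since $\operatorname{sign}(B_s)$ is orthogonal, it follows that $\operatorname{sign}(B_s)r\to\pm r$. Therefore
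$$r^T\big(\operatorname{sign}(B_s)b-\operatorname{sign}(B_{-s})b\big)\longrightarrow2r^Tb=2\|r\|_2^2\qquad(s\to+\infty).$$
The Cauchy–Schwarz and triangle inequalities give (5).

All matrices of $\mathcal A(\mathcal K_t)$ produce the same $r_t$ and $\hat y_t$. Applying Theorem 2 to each of them gives (6). □

Consider a deterministic algorithm that accesses $A$ only through products, and that returns $\operatorname{sign}(A)b$ within $\varepsilon$ for every nonsingular symmetric $A$. By (5), when it stops, the vectors it has multiplied span a solution of $Ax=b$ with residual norm at most $\varepsilon$. In the other direction, a MINRES run that reaches this residual norm has determined $\operatorname{sign}(A)b$ within $\varepsilon$.

### 3.4. *Quasi-optimality of the harmonic approximation*

The best error $E_t$ can be far smaller than $\|r_t\|_2$. We now show that $y_t$ follows $E_t$. Two lemmas prepare the proof. The first describes the shape of $h$.

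**Lemma 3.** Assume that $\pi_t$ has roots of both signs. Let $\alpha$ be its smallest positive root and $-\alpha'$ its largest negative root. There are $c>0$ and $\tau\in[-\alpha',\alpha]$ such that, for all $\lambda\ne0$,
$$\lambda h(\lambda)>0,\qquad|h(\lambda)|\ge\frac{c}{|\lambda|+\max\{\alpha,\alpha'\}},\qquad(\lambda-\tau)h(\lambda)\le c.\tag{7}$$
If $\alpha$ is the only positive root, one may take $\tau=\alpha$. Moreover, $\lambda^mh(\lambda)$ is nondecreasing on $(0,\infty)$.

*Proof.* The density $\varrho$ is a convolution of one-sided exponential densities of both orientations. It is therefore continuous, positive on $\mathbb R$, and log-concave [13]. Positivity gives the first inequality of (7).

By (4), $s^{-1}\log\varrho(s)$ tends to $-\alpha$ at $+\infty$ and to $\alpha'$ at $-\infty$. By concavity, all one-sided derivatives of $\log\varrho$ lie in $[-\alpha,\alpha']$. Let $-\tau$ be the slope of a supporting line of $\log\varrho$ at 0, and set $c=2\varrho(0)$. Then
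$$\varrho(0)e^{-\max\{\alpha,\alpha'\}|s|}\le\varrho(s)\le\varrho(0)e^{-\tau s}\qquad(s\in\mathbb R).$$
Inserting the lower bound in (3) gives the second inequality of (7). If $\lambda(\lambda-\tau)>0$, the upper bound gives $|h(\lambda)|\le c/|\lambda-\tau|$. Otherwise $(\lambda-\tau)h(\lambda)\le0$. This proves the third inequality.

If $\alpha$ is the only positive root, then (4) shows that the right derivative of $\log\varrho$ at 0 is $-\alpha$. So $\tau=\alpha$ is admissible.

Finally, let $X(u)=\sum_ju_j/\theta_j$ and $\mathcal C=\{u\in[0,\infty)^m:X(u)<0\}$. For $\lambda>0$, rescaling the cone $\mathcal C$ gives
$$\lambda^mh(\lambda)=2\lambda^m\int_{\mathcal C}e^{\lambda X(u)-\sum_ju_j}\,du=2\int_{\mathcal C}e^{X(u)-\sum_ju_j/\lambda}\,du .$$
The last integral is nondecreasing in $\lambda$. □

The second lemma transfers an estimate from the set where a weight is positive to the set where it is negative. We write $w^\pm=\max\{\pm w,0\}$.

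**Lemma 4.** Let $|w|\le K$ on $\Lambda(A)$. If $\int wg^2d\mu\ge0$ and $\|f-g\|_\mu\le E$, then
$$\Big(\int w^-f^2d\mu\Big)^{1/2}\le\Big(\int w^+f^2d\mu\Big)^{1/2}+\sqrt{2K}\,E .$$

*Proof.* Let $|\cdot|_\pm$ be the seminorms of $L^2(w^\pm d\mu)$. By assumption $|g|_-\le|g|_+$, and hence
$$|f|_-\le|f|_++|f-g|_++|f-g|_-.$$
It remains to note that $|f-g|_+^2+|f-g|_-^2\le KE^2$. □

We can now state the main result.

**Theorem 4.** For every nonsingular symmetric $A$, every $b$ and every $t$,
$$\|A(\operatorname{sign}(A)b-y_t)\|_2\le8\sqrt t\,\|A\|_2\,E_t.\tag{8}$$
Consequently,
$$\|\operatorname{sign}(A)b-y_t\|_2\le8\kappa\sqrt t\,\min_{y\in\mathcal K_t}\|\operatorname{sign}(A)b-y\|_2.\tag{9}$$

*Proof.* By Theorem 2, we may assume $r_t\neq0$. Let $p_*\in\mathcal P_{t-1}$ attain $E=E_t$, and set
$$f=\operatorname{sign}-q_t,\qquad g=p_*-q_t\in\mathcal P_{t-1}.$$
Then $\|f-g\|_\mu=E$, and the left side of (8) is $\|\lambda f\|_\mu$. By (1),
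$$M:=\langle f,\lambda\pi_t\rangle=\langle f-g,\lambda\pi_t\rangle\le E\,\|\lambda\pi_t\|_\mu.\tag{10}$$

*Step 1: roots of at most one sign.* If $m=0$, then $f=\operatorname{sign}$ and $\pi_t=1$. In this case (10) gives $\|\lambda\|_\mu^2\le\Gamma M\le\Gamma E\|\lambda\|_\mu$, which proves (8).

Suppose that $m\geq1$ and all roots are positive. Then $q_t=1$, so $f$ vanishes on $(0,\infty)$. By (2), $\int\lambda g^2d\mu\ge0$. Lemma 4 with $w=\lambda$ gives $\int|\lambda|f^2d\mu\le2\Gamma E^2$, and hence $\|\lambda f\|_\mu^2\le2\Gamma^2E^2$. The case of negative roots follows on replacing $A$ by $-A$.

*Step 2: normalization.* From now on there are roots of both signs, and we use the notation of Lemma 3. After replacing $A$ by $-A$ if necessary, we can arrange that
$$0\le\tau\le\alpha,\qquad\max\{\alpha,\alpha'\}\le L:=\max\{\Gamma,\tau\}.\tag{11}$$
Indeed, if $\alpha,\alpha'\le\Gamma$, only the sign of $\tau$ has to be adjusted. Otherwise we may assume $\alpha>\Gamma$. By Lemma 1, $\alpha$ is then the only positive root and $\alpha'\le\Gamma$, so we take $\tau=\alpha$. Set $K=2\Gamma L$.

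*Step 3: use of the orthogonality of the residual.* By (3), $M=\int\lambda h\,\pi_t^2\,d\mu$, and $M>0$ by (7). On $\Lambda(A)$, (7) and (11) give $|h|\ge c/(2L)$. It follows that $\lambda^2\le(K/c)\lambda h$ there, and so $\|\lambda\pi_t\|_\mu^2\le KM/c$. Squaring (10), we obtain
$$cM\le KE^2.\tag{12}$$

*Step 4: a weighted bound on the error.* Let $w=\lambda(\lambda-\tau)$, so that $|w|\le K$ on $\Lambda(A)$. Since $\xi_t=1/\alpha$, (2) and (11) give
$$\int wg^2d\mu\ge(1-\tau/\alpha)\|\lambda g\|_\mu^2\ge0 .$$
On the other hand, (7) gives
$$wf^2=(\lambda-\tau)h\cdot\lambda h\,\pi_t^2\le c\,\lambda h\,\pi_t^2 .$$
The right side is nonnegative, so $\int w^+f^2d\mu\le cM\le KE^2$. Lemma 4 now yields
$$\int|w|f^2d\mu\le\big(1+(1+\sqrt2)^2\big)KE^2\le7KE^2.\tag{13}$$

*Step 5: removal of the weight.* Suppose first that $\tau>2\Gamma$. Then $|\lambda-\tau|\ge\tau/2$ on $\Lambda(A)$, so $\lambda^2\le(2\Gamma/\tau)|w|$ there. Since $K=2\Gamma\tau$, (13) gives $\|\lambda f\|_\mu^2\le28\Gamma^2E^2$.

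Suppose now that $\tau\le2\Gamma$, so that $K\le4\Gamma^2$. Where $|\lambda-\tau|\ge|\lambda|/t$, we have $\lambda^2\le t|w|$. This includes every negative $\lambda$.

At any other point, $\lambda>0$, and the number $\lambda'=(1+2/t)\lambda$ satisfies $\lambda'-\tau\ge\lambda/t$. The monotonicity in Lemma 3, the inequality $m\le t$ and (7) give
$$h(\lambda)\le(1+2/t)^m\,h(\lambda')\le8ct/\lambda .$$
At such a point, $\lambda^2f^2\le8tc\,\lambda h\,\pi_t^2$.

Adding the contributions of the two sets, and using (12) and (13), we find
$$\|\lambda f\|_\mu^2\le t\int|w|f^2d\mu+8t\,cM\le15\,tKE^2\le60\,t\,\Gamma^2E^2 .$$
This proves (8). Multiplication by $\|A^{-1}\|_2$ gives (9). □

Since $b\in\mathcal K_t$, the vectors $(b\pm y_t)/2$ approximate the projections $P_\pm b$ with the same quasi-optimality factor. Theorems 2 and 4 together also show that $y_t$ benefits from the best shift in the spectral gap, although no shift is supplied to the method.

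**Corollary 1.** Let $\mathcal G$ be the largest open interval that contains 0 and no eigenvalue of $A$. Let $r_t(\sigma)$ be the MINRES residual for $(A-\sigma I_N)x=b$. For $t\geq2$,
$$\|\operatorname{sign}(A)b-y_t\|_2\le8\kappa\sqrt t\,\inf_{\sigma\in\mathcal G}\|r_{t-1}(\sigma)\|_2 .$$

*Proof.* For $\sigma\in\mathcal G$, the matrices $A$ and $A-\sigma I_N$ have the same sign function and the same Krylov subspaces. Theorem 2 applied to $A-\sigma I_N$ gives $E_t\le\|r_{t-1}(\sigma)\|_2$. □

For example, let $\Lambda(A)\subset[-1,-\gamma]\cup[1/2,1]$ with $0<\gamma\le1/2$. The shift $\sigma=1/4$ gives a matrix of condition number at most 5. Thus $y_t$ has relative error $\varepsilon$ after $O(\log(1/(\gamma\varepsilon)))$ steps. The standard bound for the method based on $A^2$ requires a number of steps at least proportional to $1/\gamma$.

### 3.5. *Sharpness of the quasi-optimality bound*

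*3.5.1. Dependence on the condition number.* The linear dependence on $\kappa$ in (9) cannot be improved for $y_t$. For $\kappa\ge2$, take
$$A=\operatorname{diag}(1,-1,\kappa,-\kappa),\qquad b=(1,1,\kappa^{-2},\kappa^{-2})^T .$$
Then $\pi_2=1-\lambda^2/\theta^2$ with $\theta^2=2/(1+\kappa^{-2})\ge8/5$, and $y_2=Ab/\theta$ for $\theta>0$. The error is at least $\sqrt2(1-1/\theta)\ge\sqrt2/5$. On the other hand, $E_2\le\|\operatorname{sign}(A)b-Ab\|_2\le\sqrt2/\kappa$. The ratio is at least $\kappa/5$.

*3.5.2. Dependence on the number of steps.* Let $C_j$ be the Chebyshev polynomial of degree $j$, translated to the interval $[-5/2,-1/2]$. Then
$$C_j(\lambda(z))=\tfrac12(z^j+z^{-j}),\qquad\text{where }\lambda(z)=\tfrac12(z+z^{-1})-\tfrac32 .$$
Let $\mu_0$ be the uniform probability measure on the roots of $C_{2t+1}$. The polynomials $C_0,\dots,C_{2t}$ are orthogonal for $\mu_0$, with squared norms $1,\frac12,\dots,\frac12$. In particular,
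$$u=\sum_{j\le2t}u_jC_j\quad\Longrightarrow\quad|u_j|\le\sqrt2\,\|u\|_{\mu_0}.\tag{14}$$

The next theorem shows that the factor $\sqrt t$ is unavoidable for any rule that forms its answer from the $t$ Lanczos products. This remains true if the rule is compared with the best approximation from a fixed number of steps earlier.

**Theorem 5.** For every $t\ge2$ there are a vector $b$ and four symmetric indefinite matrices of order $2t+2$ with the following properties. The matrices have condition number at most 5, generate the same $\mathcal K_t$, and coincide on it. For every $y\in\mathbb R^{2t+2}$, one of them, $\tilde A$, satisfies
$$\|\operatorname{sign}(\tilde A)b-y\|_2\ge\frac{\sqrt t}{63\cdot4^{i}}\,E_{t-i}(\tilde A,b)\qquad(0\le i<t).$$

*Proof.* Let $a=\lambda(4)=5/8$ and $a'=\lambda(4\cdot2^{1/t})\in(5/8,3/2)$. For $n\in\{t,2t\}$ and $0\le j\le n$, set
$$d_{j,n}=C_j(a)-2^{-n/t}C_j(a')=\tfrac12\,4^j\big(1-2^{(j-n)/t}\big)+\tfrac12\,4^{-j}\big(1-2^{-(j+n)/t}\big).$$
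We use $0\le1-2^{-x}\le\min\{x,1\}$ for $x\ge0$, the identity $\sum_{j\ge0}j4^{-j}=4/9$, and $4^n/t\ge8$. They give
$$\sum_{j=0}^n|d_{j,n}|\le\frac29\,\frac{4^n}t+\frac23\le\frac{4^n}{3t}.\tag{15}$$

Let $\eta=t\,16^{-t}$ and $\phi=\eta\big(d_{0,2t}+2\sum_{j=1}^{2t}d_{j,2t}C_j\big)$. By (15), $|\phi|\le2/3$ on the support of $\mu_0$. Hence
$$\mu=(1-\phi)\mu_0+\eta\,\delta_a,\qquad\mu'=\mu_0+\tfrac\eta4\,\delta_{a'}$$
are positive measures with $2t+2$ atoms each. They give the same integral to $C_j$ for every $j\le2t$, so their moments agree up to order $2t$.

Let $A$ and $A'$ be their Jacobi matrices, and let $b=\mu(\mathbb R)^{1/2}e_1$. These matrices have the same first $t$ columns, and their eigenvalues have moduli in $[1/2,5/2]$. With $J=\operatorname{diag}(I_{t+1},-I_{t+1})$, the four matrices are $A$, $A'$, $JAJ$ and $JA'J$.

We first bound the best errors. For $1\le n\le t$, the polynomial $-1+2C_{n-1}/C_{n-1}(a)$ agrees with the sign function at $a$. On the support of $\mu_0$ its error is at most $16\cdot4^{-n}$. The same holds with $a'$ in place of $a$. Since $1-\phi\le5/3$, all four matrices satisfy
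$$E_n\le21\cdot4^{-n}.\tag{16}$$

Now let $\Delta$ be the largest of the four errors of $y$. Since $Jb=b$, the vector $(y+Jy)/2$ has error at most $\Delta$ for both $A$ and $A'$. It is supported on the first $t+1$ coordinates, so it equals $p(A)b=p(A')b$ for one polynomial $p\in\mathcal P_t$. The polynomial $u=p+1$ therefore satisfies
$$\|u\|_{\mu_0}\le\Delta,\qquad|u(a)-2|\le\Delta/\sqrt\eta,\qquad|\tfrac12u(a')-1|\le\Delta/\sqrt\eta .$$
By (14) and by (15) with $n=t$,
$$|u(a)-\tfrac12u(a')|\le\sqrt2\,\Delta\,\frac{4^t}{3t}\le\Delta/\sqrt\eta .$$
The triangle inequality gives $1\le3\Delta/\sqrt\eta$, that is, $\Delta\ge\sqrt t\,4^{-t}/3$. Comparison with (16) for $n=t-i$ completes the proof. □

*3.5.3. Ritz values in place of harmonic Ritz values.* The standard Lanczos approximation $y_t^L=\|b\|_2V_t\operatorname{sign}(T_t)e_1$ interpolates at the Ritz values. Its irregular convergence was observed in [7]. It satisfies no analogue of (9) with a factor polynomial in $t$.

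**Theorem 6.** For every $t\ge2$ there are a symmetric indefinite $A$ with $\kappa\le5$ and a vector $b$ such that $T_t$ is nonsingular and
$$\|\operatorname{sign}(A)b-y_t^L\|_2\ge\tfrac1{16}\,(4/3)^t\,E_1\ge\tfrac1{16}\,(4/3)^t\,E_t .$$

*Proof.* Take a pair $(A,b)$ of order $2t+2$ with spectral measure $\mu_0+\eta\,\delta_{5/8}$. The largest Ritz value at step $t$ is continuous in $\eta$. It is negative at $\eta=0$ and tends to $5/8$ as $\eta\to\infty$. Choose $\eta$ so that it equals $\lambda(3)=1/6$. By Cauchy's interlacing theorem, the other Ritz values are negative.

The Rayleigh quotient of $C_{t-1}(A)b$ is at most $1/6$. Hence
$$\eta\,(\tfrac58-\tfrac16)\,C_{t-1}(\tfrac58)^2\le\int(\tfrac16-\lambda)\,d\mu_0=\tfrac53 .$$
This gives $\eta\le16^{2-t}$, and so $E_1\le\|\operatorname{sign}(A)b+b\|_2=2\sqrt\eta\le32\cdot4^{-t}$.

On the other hand, $y_t^L=(2\ell(A)-I_N)b$, where $\ell\in\mathcal P_{t-1}$ is the Lagrange polynomial of the node $1/6$. By (14),
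$$1=\ell(\tfrac16)\le\sqrt2\,\|\ell\|_{\mu_0}\sum_{j<t}3^j\le3^t\|\ell\|_{\mu_0}.$$
The error of $y_t^L$ is at least $2\|\ell\|_{\mu_0}\ge2\cdot3^{-t}$, and the claim follows. □

## 4. APPLICATION TO THE PROJECTED RITZ LIMITED MEMORY PRECONDITIONER

### 4.1. *Projection of the Ritz vectors*

Let $s_1,\dots,s_k$ be orthonormal Ritz vectors of $A$ in $\mathcal K_l(A,b)$. Assume that their Ritz values are nonzero, with signs $\sigma_1,\dots,\sigma_k$. The exactly projected vectors, to which Theorem 1(b) applies, are the columns of
$$S=[P_{\sigma_1}s_1,\dots,P_{\sigma_k}s_k].$$
Let $\hat y_t^{(j)}$ and $r_t^{(j)}$ be the corrected approximation and the MINRES residual for the starting vector $s_j$. Define
$$\hat S=\tfrac12\big[s_1+\sigma_1\hat y_t^{(1)},\dots,s_k+\sigma_k\hat y_t^{(k)}\big],\qquad\rho=\Big(\sum_{j=1}^k\|r_t^{(j)}\|_2^2\Big)^{1/2}.$$

**Theorem 7.** The quantities $\hat S$, $A\hat S$ and $\rho$ are determined by at most $l+t$ steps of the Lanczos process started at $b$, whatever the value of $k$. The matrix $S$ has full column rank, and
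$$\|\hat S-S\|_F\le\frac\rho2,\qquad\rho\le\sqrt k\min_{\substack{\pi\in\mathcal P_t\\ \pi(0)=1}}\ \max_{\lambda\in\Lambda(A)}|\pi(\lambda)|.\tag{17}$$
If $\delta:=2\kappa^{3/2}\rho<1$, the LMP $\hat H$ associated with $\hat S$ is well defined. The eigenvalues of $A\hat H$ are then 1, repeated $k$ times, and numbers $\hat\nu_j$ that can be ordered so that
$$|\nu_j/\hat\nu_j-1|\le\delta\qquad(1\le j\le N-k).$$
Here the $\nu_j$ are the interlacing eigenvalues given by Theorem 1 for $S$.

*Proof.* We have $\mathcal K_{t+1}(A,s_j)\subset\mathcal K_{l+t}(A,b)$, and $l+t$ Lanczos steps determine $A$ on the latter subspace. This proves the first assertion. The bounds (17) follow from Theorem 2 and the minimality of the residuals.

Let $u$ be a combination of the Ritz vectors with $\sigma_j=+1$. Then $u^TAu\ge0$, so $\|P_-u\|_2^2\le\kappa\|P_+u\|_2^2$ and $\|u\|_2^2\le2\kappa\|P_+u\|_2^2$. The same argument applies to the other sign. Since the ranges of $P_+$ and $P_-$ are orthogonal, the smallest singular value of $S$ is at least $(2\kappa)^{-1/2}$.

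Assume $\delta<1$. By (17), $\hat S$ also has full column rank, and the sine of the largest principal angle between $\mathcal R(S)$ and $\mathcal R(\hat S)$ is at most $\rho\sqrt{\kappa/2}$. The orthogonal complements have the same largest angle. Their principal vectors give orthonormal bases $Z$ and $\hat Z$ with $\|Z-\hat Z\|_2\le\rho\sqrt\kappa$. Therefore
$$\|Z^TA^{-1}Z-\hat Z^TA^{-1}\hat Z\|_2\le2\rho\sqrt\kappa\,\|A^{-1}\|_2=\delta/\Gamma .$$
By Theorem 1(b), the eigenvalues $1/\nu_j$ of the first matrix have modulus at least $1/\Gamma$. Weyl's inequality shows that the second matrix is nonsingular, with eigenvalues $1/\hat\nu_j$ that satisfy the stated bound.

Finally, suppose that $\hat S^TA\hat Sx=0$. Then $A\hat Sx=\hat Zz$ for some $z$, and $\hat Z^TA^{-1}\hat Zz=0$. Hence $z=0$ and $x=0$. Thus $\hat H$ is well defined, and Theorem 1(a) identifies the spectrum of $A\hat H$. □

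### 4.2. *Computational cost and memory requirements*

The minimum in (17) is the usual convergence bound of MINRES. Projecting all $k$ vectors with a prescribed $\delta$ therefore takes at most $l$ products more than this bound predicts for one solve with relative tolerance $\delta/(2\sqrt k\,\kappa^{3/2})$. The products already made by unrestarted MINRES on the first system of a sequence count towards this total.

The $k$ auxiliary MINRES processes act only on the tridiagonal matrix. If the Lanczos basis is not stored, a second pass forms $\hat S$ and $A\hat S$ with $2k+O(1)$ vectors of length $N$, at the price of doubling the number of products.

## 5. CONCLUSIONS

In the absence of information on the spectrum, the uncertainty in $\operatorname{sign}(A)b$ after $t$ Lanczos steps is exactly the MINRES residual norm, and the corrected harmonic approximation attains it. The uncorrected approximation is within a factor two of this guarantee. It is also within a factor $8\kappa\sqrt t$ of the best vector of the Krylov subspace, for every problem and at every step. The factor $\sqrt t$ is necessary for all methods based on the same products, while interpolation at the Ritz values can be exponentially worse. As a consequence, the projection required in [3] can be carried out to any prescribed accuracy with a single Lanczos sequence, whatever the number of Ritz vectors.

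Two questions remain open. We have shown that the factor $\kappa$ is necessary for the harmonic approximation, but another method might depend more mildly on $\kappa$. We have also worked in exact arithmetic, and the effect of the loss of orthogonality on Theorems 2 and 4 has not been analyzed.
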